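# One Constraint Squares the Span: Sample Complexity of Constrained Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained average-reward Markov decision processes (CAMDPs) under a generative model. We assume only that one optimal policy has state-independent gains and has reward and constraint bias spans at most $H$. Without the constraint, this hypothesis gives sample complexity $\widetilde\Theta(SAH/\epsilon^2)$. Wei, Li and Yang obtained a span-linear rate with a constraint, but they bound the spans, transient times and variances of *all* deterministic policies. We show that the linear rate is false under the single-policy hypothesis. For balanced sampling and large state spaces, the minimax complexity of learning a mixture of stationary policies is $\widetilde\Theta(SAH^2/\epsilon^2)$.

The upper bound is attained in polynomial time, with no knowledge of $H$ and no condition on any other policy. It follows from an oracle inequality for the whole reward–constraint frontier, which also yields a strict-feasibility guarantee. The algorithm replaces the Lagrange multiplier by a state-dependent one, computed as a least fixed point. The lower bound holds for unichain models with a deterministic optimal policy and a constant Slater margin, even when an $\epsilon$ violation is allowed.

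## 1 Introduction

Constrained MDPs describe an agent that maximizes one signal while keeping another above a threshold (Altman, 1999). A basic statistical question is whether the constraint makes learning harder. For discounted problems with a generative model it does not, provided that an $\epsilon$ violation is tolerated (Vaswani et al., 2022).

For average-reward problems, the bias span takes the place of the horizon. A weakly communicating MDP can be solved from $\widetilde O(SAH/\epsilon^2)$ samples as soon as a single optimal policy has span at most $H$ (Zurek and Chen, 2024; 2025). All other policies may mix arbitrarily slowly. This is the main advantage of span bounds over uniform mixing assumptions.

Wei, Li and Yang (2025) began the corresponding theory for CAMDPs. Their relaxed-feasibility rate is $\widetilde O(SA(B+H_{\rm unif})/\epsilon^2)$. Here $H_{\rm unif}$ and $B$ bound the spans and transient times of every deterministic policy, and every such policy must also satisfy a variance condition. Uniformity enters for a specific reason. A policy that is optimal for $r+\lambda c$ must be evaluated on $r$ and $c$ separately, and optimality for the sum controls neither part. One irrelevant slow policy can therefore make the guarantee arbitrarily weak.

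This leaves open the constrained counterpart of the unconstrained theorem: what is the sample complexity when only the optimal policy has small span? We answer this question for the balanced sampling protocol of Wei et al.

**Contributions.**

- We give a polynomial-time algorithm that competes with every stationary policy $\pi$ having state-independent gains. With $n$ samples per state–action pair, it matches both gains of $\pi$ to within $\widetilde O(H(\pi)/\sqrt n)$, where $H(\pi)$ is the span of $\pi$ alone. It needs no structural parameter as input, and it certifies the policies it returns.
- We deduce the rate $\widetilde O(SAH^2/\epsilon^2)$ under relaxed feasibility. If a policy with Slater margin $\zeta$ also has span at most $H$, we obtain $\widetilde O(SAH^2/(\epsilon^2\zeta^2))$ under strict feasibility.
- We prove a matching lower bound $\widetilde\Omega(SAH^2/\epsilon^2)$ for $S\ge(H/\epsilon)^8$. It applies to every balanced learner that outputs a mixture of stationary randomized policies, whatever its running time.

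A single constraint therefore costs a factor $H$ in the average-reward setting, although under relaxed feasibility it costs only logarithmic factors in the discounted setting.

### 1.1 Related Work

For unconstrained average-reward MDPs, Wang et al. (2022) proved the lower bound $\Omega(SAH/\epsilon^2)$ and Zurek and Chen (2024) matched it up to logarithms. Zurek and Chen (2025) removed the need to know $H$ and proved an oracle inequality with error $\widetilde O(\sqrt{H(\pi)/n})$. Zurek and Chen (2026) sharpened the minimax rate to constant factors. Theorem 2 is a two-signal version of their oracle inequality, and Theorem 5 shows that its larger error is necessary.

The closest work on CAMDPs is Wei et al. (2025). Their bound is better than ours when $B+H_{\rm unif}\ll H^2$, and it also covers optimal policies with state-dependent gains. Our lower bound is consistent with theirs because the uniform parameters of our hard instances are large.

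The single-policy hypothesis is standard in online CAMDP learning (Chen et al., 2022; Yu, Baek and Lee, 2026; Yu, Bae and Lee, 2026). Chen et al. impose span constraints through a nonconvex program. Yu, Bae and Lee obtain efficient $\widetilde O(\sqrt T)$ regret by adding the accumulated violation to the state. These results concern the trajectory of a history-dependent learner and do not produce a good stationary policy.

Several of our tools are borrowed. The first stage of the algorithm uses the anchored iteration with recursive sampling of Lee et al. (2025), which builds on Jin et al. (2024). We combine it with span truncation (Fruit et al., 2018; Zurek and Chen, 2025). The second stage resembles a virtual queue (Neely, 2010), but one that runs backward in time. Its analysis combines leave-one-out decoupling (Agarwal et al., 2020) with the least action principle for sandpiles (Fey et al., 2010). The hard instance hides a lifted walk on a path, whose quadratic speed-up is classical (Diaconis et al., 2000; Chen et al., 1999).

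## 2 Problem Formulation

A CAMDP consists of $S$ states, $A$ actions, a kernel $P$, known signals $r,c:\mathcal S\times\mathcal A\to[0,1]$, a threshold $b$ and an initial distribution $s$. For a stationary randomized policy $\pi$ and a signal $q$, let $\rho_q^\pi$ and $h_q^\pi$ be the gain and bias. They satisfy
$$\rho_q^\pi+h_q^\pi=q_\pi+P_\pi h_q^\pi .\tag{1}$$
If $\rho_r^\pi$ and $\rho_c^\pi$ are constant vectors, put
$$H(\pi):=\max\{1,\ \|h_r^\pi\|_{\rm span},\ \|h_c^\pi\|_{\rm span}\}.$$
Otherwise put $H(\pi)=\infty$.

A *mixture* $\mu$ draws one of finitely many stationary policies at time zero and follows it forever. Its gains are the corresponding averages, and $H(\mu)$ is the largest $H(\pi)$ in its support. The benchmark is
$$\rho^*:=\max_\mu\ \rho_r^\mu(s)\quad\text{s.t.}\quad\rho_c^\mu(s)\ge b.$$

**Assumption 1 (Single-policy span).** Some optimal mixture $\mu^*$ has $H(\mu^*)\le H$.

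Every feasible weakly communicating CAMDP satisfies Assumption 1 with some $H\le\max\{1,H_{\rm unif}\}$. Indeed, every linear combination of $r$ and $c$ has a state-independent optimal gain, attained from all states by one deterministic policy (Puterman, 1994, Chapters 8–9). The achievable gain pairs therefore form the same polygon from every state. Each vertex uniquely maximizes some linear functional, so one deterministic policy attains that vertex from all states. An optimal mixture can be formed from these policies.

A *balanced learner* receives $n$ independent transitions from every row $P(\cdot\mid x,a)$, so $N_{\rm tot}=SAn$, and outputs a mixture $\widehat\mu$. Some restriction on the output is needed, since a history-dependent output could itself be an online learning algorithm.

The output is *relaxed $\epsilon$-optimal* if $\rho_r^{\widehat\mu}(s)\ge\rho^*-\epsilon$ and $\rho_c^{\widehat\mu}(s)\ge b-\epsilon$. It is *strictly $\epsilon$-optimal* if moreover $\rho_c^{\widehat\mu}(s)\ge b$. Throughout, $C$ and $C_1$ denote universal constants.

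## 3 Methodology

The main subroutine receives a span guess $H\ge1$, an accuracy $\alpha\in(0,1]$ and a target $(g_r,g_c)\in[0,1]^2$. It either fails or returns one stationary policy that nearly meets both targets. Set
$$R=\lceil\log(1+7/\alpha)\rceil,\qquad \kappa=\frac1{3R+6},\qquad \theta=\frac{\kappa\alpha}{9H^2},\qquad \eta=\frac1{\lceil4/(\theta\alpha)\rceil},$$
$$\mathcal V=\{0,\eta,2\eta,\dots,R\},\qquad K=\lceil8H/\alpha\rceil,\qquad \ell=\log(4SAK|\mathcal V|/\delta),$$
$$m_k=\left\lceil\frac{32H^2\ell\log(K+1)}{\alpha^2(k+1)}\right\rceil,\qquad m'=\left\lceil\frac{4\ell}{\kappa\theta\alpha}\right\rceil.$$
Each $v\in\mathcal V$ indexes a Lagrangian signal
$$L_v:=e^{-v}(c-g_c)+(1-e^{-v})(r-g_r)+\alpha.$$
For $V:\mathcal S\times\mathcal V\to\mathbb R$, define
$$(\Pi V)(x,v):=\operatorname{clip}_{[-2H,0]}\Big(\min_{v'\in\mathcal V}\big\{V(x,v')+H|e^{-v}-e^{-v'}|\big\}\Big).$$
Finally, let $\tilde r=r-g_r+6\alpha$, $\tilde c=c-g_c+6\alpha$ and $\psi(d)=d+\kappa d^2$.

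**Algorithm 1: Certify$(H,\alpha,g_r,g_c,\delta)$**

*Stage 1: an action for every multiplier.*

1. Set $W_0=0$ and $Y_0=0$. For $k=0,\dots,K$:
   - If $k\ge1$, form $\widehat P_k$ from $m_k$ fresh samples per row and set
   $$Y_k(x,a,v)=Y_{k-1}(x,a,v)+\sum_y\widehat P_k(y\mid x,a)\,(W_k-W_{k-1})(y,v).$$
   - Set $U_k=\Pi V_k$, where $V_k(x,v)=\max_a\{L_v(x,a)+Y_k(x,a,v)\}$, and set $W_{k+1}=\frac{k+1}{k+3}U_k$.
2. Fail if $U_K$ takes the value $-2H$. Otherwise let $a(x,v)$ attain the maximum in $V_K(x,v)$.

*Stage 2: a multiplier for every state.*

3. Form $\widehat P$ from $m'$ fresh samples per row. For $\phi:\mathcal S\to\mathcal V$, define
$$D(x,a;\phi)=\sum_y\widehat P(y\mid x,a)\,\psi(\phi(y)-\phi(x))-\theta\,\tilde r(x,a).$$
Call $x$ *unstable* for $\phi$ if $\phi(x)<R$ and $D(x,a(x,\phi(x));\phi)>0$.
4. Start from $\phi=0$. While some state is unstable, raise $\phi$ by $\eta$ at the first such state. Call the result $\widehat\phi$.
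5. At state $x$, let $v=\widehat\phi(x)$. If $v=0$ or $D(x,a(x,v);\widehat\phi)\ge-2\eta$, play $a(x,v)$. Otherwise randomize between $a(x,v)$ and $a(x,v-\eta)$ so that the mean of $D(x,\cdot\,;\widehat\phi)$ is $-2\eta$. Return this policy.

Lemma 7 shows that step 5 is well defined.

Stage 2 approximately solves $\phi(x)=\mathbb E[\phi(x')]-\theta\tilde r$, where $x'$ is the next state. Thus $\phi(x)$ measures the *future* reward deficit from $x$, and the policy weights the reward more heavily where this deficit is large. A deficit accumulated over the past would require memory, whereas a future deficit is a function of the state.

**Theorem 1 (Certification).** *Algorithm 1 uses at most $CH^2\alpha^{-2}\log^3(2SAH/(\alpha\delta))$ samples per row. In any finite MDP, with probability at least $1-\delta$:*

1. *If it returns $\pi$, then $\rho_q^\pi(x)\ge g_q-8\alpha$ for all $x$ and $q\in\{r,c\}$.*
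2. *It does not fail if some stationary $\pi^\circ$ has $H(\pi^\circ)\le H$, $\rho_r^{\pi^\circ}\ge g_r$ and $\rho_c^{\pi^\circ}\ge g_c$.*

The proof is in Appendix A. A change $d$ in $\widehat\phi$ along a transition costs $O(H|d|)$ in the Stage 1 Bellman inequality. Under any stationary distribution, the backward recursion earns back a term of order $\kappa d^2/\theta$. With our choice of $\theta$, the net loss is at most $\alpha$.

To remove the inputs of Algorithm 1, we run it over a grid.

**Algorithm 2: Certified frontier$(n,\delta)$**

1. Let $\Lambda=\log(2SAn/\delta)$ and $\alpha_H=C_1H\sqrt{\Lambda^3/n}$. Start a list with an arbitrary policy labelled $(0,0)$.
2. For each $H\in\{1,2,4,\dots\}$ with $\alpha_H\le1$, and each $(g_r,g_c)\in(\alpha_H\mathbb Z)^2\cap[0,1]^2$, run Certify$(H,\alpha_H,g_r,g_c,\delta/(6n))$. All runs share the same data.
3. Add each returned policy to the list with label $(g_r-8\alpha_H,\ g_c-8\alpha_H)$.

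**Theorem 2 (Oracle inequality).** *Let $C_1$ be large enough and put $e_n=18C_1\sqrt{\Lambda^3/n}$. Algorithm 2 uses $n$ samples per row and $\operatorname{poly}(S,A,n)$ arithmetic operations. In any finite MDP, with probability at least $1-\delta$:*

1. *From every state, the two gains of each listed policy are at least its label.*
2. *For every stationary $\pi$ with $H(\pi)<\infty$, some label is coordinatewise at least $\big(\rho_r^\pi-e_nH(\pi),\ \rho_c^\pi-e_nH(\pi)\big)$.*

*Proof.* For $C_1\ge2$ we have $H/\alpha_H\le\sqrt n$. Hence there are at most $\sum_H4/\alpha_H^2\le6n$ runs. Each needs at most $Cn(4\Lambda)^3/(C_1^2\Lambda^3)\le n$ samples per row. In each run $K,|\mathcal V|=O(n)$, and step 4 makes at most $S|\mathcal V|$ raises, so the running time is polynomial.

By a union bound, Theorem 1 holds in all runs, which gives (1). For (2), take the power of two $H\in[H(\pi),2H(\pi))$. If $\alpha_H>1$, the label $(0,0)$ suffices. Otherwise round the gains of $\pi$ down to the grid. That run does not fail, and its label loses at most $9\alpha_H\le e_nH(\pi)$. ∎

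Extend labels linearly to mixtures of listed policies. For a threshold $b'$, let $\widehat\mu(b')$ maximize the reward label subject to the constraint label being at least $b'$. This is a linear program. When it is feasible, it has a solution supported on at most two policies.

## 4 Upper Bound under Relaxed Feasibility

**Theorem 3 (Relaxed feasibility).** *Let $\epsilon,\delta\in(0,1)$ and suppose Assumption 1 holds. If*
$$n\ge C\frac{H^2}{\epsilon^2}\log^3\frac{2SAH}{\epsilon\delta},$$
*then $\widehat\mu(b-\epsilon)$ is relaxed $\epsilon$-optimal with probability at least $1-\delta$. Thus $N_{\rm tot}=\widetilde O(SAH^2/\epsilon^2)$.*

*Proof.* The sample size gives $e_nH\le\epsilon$. Replace each policy in the support of $\mu^*$ by the listed policy from Theorem 2(2). The resulting mixture has label at least $(\rho^*-\epsilon,\ b-\epsilon)$. Hence so does $\widehat\mu(b-\epsilon)$, and Theorem 2(1) applies. ∎

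If $\mu^*$ is a single stationary policy, the same proof shows that one listed policy suffices. Take the one with the best reward label among those with constraint label at least $b-\epsilon$.

## 5 Upper Bound under Strict Feasibility

The labels are lower confidence bounds, so the threshold need not be tightened and the Slater margin need not be known.

**Theorem 4 (Strict feasibility).** *Let $\epsilon,\delta\in(0,1)$ and suppose Assumption 1 holds. Suppose also that some mixture $\mu_c$ has $H(\mu_c)\le H$ and $\rho_c^{\mu_c}(s)\ge b+\zeta$, with $\zeta>0$. If*
$$n\ge C\frac{H^2}{\epsilon^2\zeta^2}\log^3\frac{2SAH}{\epsilon\zeta\delta},$$
*then $\widehat\mu(b)$ is strictly $\epsilon$-optimal with probability at least $1-\delta$. Thus $N_{\rm tot}=\widetilde O(SAH^2/(\epsilon^2\zeta^2))$.*

*Proof.* Now $e_nH\le\epsilon\zeta/2$. The mixture $(1-\frac\epsilon2)\mu^*+\frac\epsilon2\mu_c$ has gains at least $(\rho^*-\frac\epsilon2,\ b+\frac{\epsilon\zeta}2)$. Replacing its components as before gives a mixture with label at least $(\rho^*-\epsilon,\ b)$. Apply Theorem 2(1) to $\widehat\mu(b)$. ∎

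## 6 Lower Bound for Weakly Communicating CAMDPs

**Theorem 5 (Lower bound).** *There is a universal $c_0>0$ with the following property. Let $H\ge1$, $\epsilon\in(0,1)$ and $L=\log(eH/\epsilon)$. Suppose $\epsilon\le c_0/L^2$, $A\ge4$ and $S\ge(H/\epsilon)^8$. Then there is a finite family of unichain CAMDPs with common $r,c,b,s$, in each of which*

- *some deterministic optimal policy $\pi^*$ has $H(\pi^*)\le H$, and*
- *some deterministic policy $\pi_c$ has $H(\pi_c)\le H$ and $\rho_c^{\pi_c}=b+1/8$.*

*Any balanced learner that is relaxed $\epsilon$-optimal with probability at least $1-c_0/L$ on every member must use*
$$N_{\rm tot}\ge c_0\frac{SAH^2}{\epsilon^2L^8}.$$

In this regime Theorem 3 is optimal up to logarithmic factors, and so is Theorem 4 for constant $\zeta\le1/8$.

*Proof sketch.* The basic component is a path of length $k=\widetilde\Theta(H/\epsilon)$. One end favors the reward and the other favors the constraint, each by $\widetilde\Theta(\epsilon)$. The optimal policy sweeps back and forth, so its span is $\widetilde O(\epsilon k)$. It is stationary because the direction of travel is encoded in the state by a secret key. A learner cannot recover the key, so its policies act as random walks and need order $k^2$ steps for a round trip. Their gains then depend on transitions of probability $\widetilde O(k^{-2})$, which cannot be seen with $n\ll k^2$ samples.

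The learner could avoid this by staying in the middle of the path, so the middle must be costly. That would make sweeping slightly suboptimal. We therefore chain logarithmically many paths with doubling costs, where paying the cost in one path opens the way to the next. A toll at the entrance then makes the sweeping policy exactly optimal. Appendix B gives the full proof.

## 7 Conclusion

When only an optimal policy is assumed to have small span, one constraint changes the balanced minimax complexity from $\widetilde\Theta(SAH/\epsilon^2)$ to $\widetilde\Theta(SAH^2/\epsilon^2)$. Uniform assumptions are not needed for efficient learning, but some additional assumption is needed for a span-linear rate.

The lower bound uses balanced sampling, a polynomially large state space and an inverse-logarithmic failure probability. We do not determine the complexity under adaptive sampling, or the optimal dependence on a vanishing $\zeta$. Stage 2 relies on the multiplier being one-dimensional, so the case of several constraints also remains open.

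## Appendix A: Proof of Theorem 1

The algorithm uses $m'+\sum_{k=1}^Km_k$ samples per row. Each of $\ell$, $1/\kappa$ and $\log(K+1)$ is $O(\log(2SAH/(\alpha\delta)))$, which gives the stated count. We write $P_{x,a}F=\sum_yP(y\mid x,a)F(y)$.

### A.1 The Lagrangian family

Call a function on $\mathcal S\times\mathcal V$ *regular* if it takes values in $[-2H,0]$ and, for each state, is $H$-Lipschitz as a function of $e^{-v}$. The following properties are immediate from the definition of $\Pi$:

- $\Pi$ is monotone and nonexpansive in $\|\cdot\|_\infty$.
- Its values are regular, and it fixes regular functions.
- $\Pi V\le V$ at every point where $\Pi V>-2H$.

In particular, all $U_k$ and $W_k$ are regular.

**Lemma 6.** *With probability at least $1-\delta/2$, assertion (2) of Theorem 1 holds, and if the algorithm does not fail, then $W:=W_K$ satisfies*
$$W(x,v)\le L_v(x,a(x,v))+P_{x,a(x,v)}W(\cdot,v)+2\alpha\qquad\text{for all }x,v.\tag{2}$$

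*Proof.* **Increments.** Let $\Delta_k=\|W_k-W_{k-1}\|_\infty$. Since $\widehat P_k$ is stochastic,
$$\|U_k-U_{k-1}\|_\infty\le\|Y_k-Y_{k-1}\|_\infty\le\Delta_k.$$
For $k\ge1$,
$$W_{k+1}-W_k=\frac k{k+2}(U_k-U_{k-1})+\frac{2U_k}{(k+2)(k+3)},$$
and therefore
$$\Delta_{k+1}\le\frac k{k+2}\Delta_k+\frac{4H}{(k+2)(k+3)}.$$
Since $\Delta_1\le2H/3$, induction gives $\Delta_k\le4H/(k+1)$ deterministically.

**Sampling error.** Fix $(x,a,v,k)$. We have
$$Y_k(x,a,v)-P_{x,a}W_k(\cdot,v)=\sum_{j=1}^k(\widehat P_j-P)_{x,a}(W_j-W_{j-1})(\cdot,v).$$
The function $W_j$ is determined before batch $j$ is drawn, so this is a sum of martingale differences. Batch $j$ contributes $m_j$ of them, each in an interval of length $8H/((j+1)m_j)$. The squared lengths sum to at most
$$\sum_{j\le K}\frac{64H^2}{(j+1)^2m_j}\le\frac{2\alpha^2}{\ell}.$$
By the Azuma–Hoeffding inequality, the error exceeds $\alpha$ in absolute value with probability at most $2e^{-\ell}$. By a union bound, all these errors are at most $\alpha$ with probability at least $1-\delta/2$. We work on this event.

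**Inequality (2).** If the algorithm does not fail, then $U_K\le V_K$. Moreover,
$$\|U_K-W_K\|_\infty\le\|U_K-W_{K+1}\|_\infty+\Delta_{K+1}\le\frac{4H}{K+3}+\frac{4H}{K+2}\le\alpha.$$
Together with the sampling error bound, this gives (2).

**No failure.** Shift the biases of $\pi^\circ$ into $[-H,0]$, and put
$$W^\circ(x,v)=e^{-v}h_c^{\pi^\circ}(x)+(1-e^{-v})h_r^{\pi^\circ}(x).$$
This function is regular. By (1),
$$\max_a\{L_v(x,a)+P_{x,a}W^\circ(\cdot,v)\}\ge W^\circ(x,v)+\alpha.$$
Suppose $W_k\ge W^\circ$, as holds for $k=0$. Then $V_k\ge W^\circ$, so $U_k\ge\Pi W^\circ=W^\circ$. Since $U_k\le0$, we also have $W_{k+1}\ge U_k\ge W^\circ$. By induction $U_K\ge-H$, and the algorithm does not fail. ∎

### A.2 The state-dependent multiplier

Condition on Stage 1 and suppose it did not fail. On $[-R,R]$ we have $\frac13\le\psi'\le\frac53$ and $|\psi(d)|\le\frac43|d|$. In particular,
$$\phi\le\phi',\quad\phi(x)=\phi'(x)\quad\Longrightarrow\quad D(x,a;\phi)\le D(x,a;\phi')\ \text{ for all }a.\tag{3}$$
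In the situation of (3), if $x$ is unstable for $\phi$, then it is unstable for $\phi'$.

**Lemma 7.** *The returned policy $\pi$ is well defined. The mean $D_\pi(x):=\sum_a\pi(a\mid x)D(x,a;\widehat\phi)$ satisfies*
$$D_\pi(x)\le0\ \text{ if }\widehat\phi(x)<R,\qquad D_\pi(x)\ge-2\eta\ \text{ if }\widehat\phi(x)>0.$$

*Proof.* Suppose $v=\widehat\phi(x)>0$. Just before the last raise at $x$, we had $D(x,a(x,v-\eta);\phi)>0$. That raise lowered this quantity by at most $\frac53\eta$. By (3), later raises at other states did not lower it. Hence $D(x,a(x,v-\eta);\widehat\phi)\ge-2\eta$, and the randomization in step 5 exists. Both inequalities now follow from step 5 and the fact that no state is unstable for $\widehat\phi$. ∎

For $x\in\mathcal S$ and $v\in\mathcal V$, define $\phi^{x,v}$ by running step 4 from the function equal to $v$ at $x$ and $0$ elsewhere, without ever examining or raising $x$. It does not depend on the Stage 2 samples drawn at state $x$.

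**Lemma 8 (Decoupling).** *For every $x$, we have $\widehat\phi=\phi^{x,\widehat\phi(x)}$.*

*Proof.* Suppose a raising process starts at or below $\phi'$, and no state that it is allowed to raise is unstable for $\phi'$. Then it stays at or below $\phi'$. Indeed, the first raise above $\phi'$ would occur at a state where the two functions agree, and by (3) that state would be unstable for $\phi'$.

Let $v=\widehat\phi(x)$. Taking $\phi'=\widehat\phi$ gives $\phi^{x,v}\le\widehat\phi$. These two functions agree at $x$, and $x$ is not unstable for $\widehat\phi$. By (3), it is not unstable for $\phi^{x,v}$ either. Thus no state is unstable for $\phi^{x,v}$. Taking $\phi'=\phi^{x,v}$ in the original process gives $\widehat\phi\le\phi^{x,v}$. ∎

**Lemma 9.** *With probability at least $1-\delta/2$, the following holds for all $(x,a)$, where $d(y)=\widehat\phi(y)-\widehat\phi(x)$:*
$$P_{x,a}d-\frac{\theta\alpha}2\ \le\ \widehat P_{x,a}\psi(d)\ \le\ P_{x,a}(d+2\kappa d^2)+\frac{\theta\alpha}2.$$

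*Proof.* Fix $(x,a,v)$, and first take $d=\phi^{x,v}-v$, which is independent of the row $\widehat P_{x,a}$. The variable $\psi(d)$ has range at most $2R$ and variance at most $\frac{16}9P_{x,a}d^2$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
$$|(\widehat P-P)_{x,a}\psi(d)|\le\sqrt{\frac{32\ell\,P_{x,a}d^2}{9m'}}+\frac{4R\ell}{3m'}\le\kappa P_{x,a}d^2+\frac{2\ell}{\kappa m'}\le\kappa P_{x,a}d^2+\frac{\theta\alpha}2.$$
Take a union bound over $(x,a,v)$ and apply Lemma 8. ∎

### A.3 The gains of the returned policy

It remains to prove assertion (1) on the events of Lemmas 6 and 9. Let $\nu$ be any stationary distribution of the true chain $P_\pi$. Draw $X\sim\nu$ and $X'\sim P_\pi(\cdot\mid X)$, and put
$$Z=e^{\widehat\phi(X)},\qquad d=\widehat\phi(X')-\widehat\phi(X),\qquad\omega=\max\{D_\pi(X),0\}/\theta.$$
Below, $\tilde r$ and $\tilde c$ stand for $\tilde r_\pi(X)$ and $\tilde c_\pi(X)$. By Lemma 7, $\omega=0$ unless $Z=e^R$. Stationarity gives
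$$\mathbb E\,d=0,\qquad\mathbb E[Z(e^d-1)]=0.\tag{4}$$

**Step 1: the backward recursion.** By the definition of $D$, the quantity $\theta(\tilde r+\omega)$ equals the empirical mean of $\psi$ at $X$ plus $\max\{-D_\pi(X),0\}$. Lemmas 7 and 9, together with $2\eta\le\theta\alpha/2$, give
$$\theta(\tilde r+\omega)\ge\mathbb E[d\mid X]-\theta\alpha\quad\text{always},\tag{5}$$
$$\theta(\tilde r+\omega)\le\mathbb E[d+2\kappa d^2\mid X]+\theta\alpha\quad\text{when }Z>1.\tag{6}$$

For $|d|\le R$,
$$e^d-1-d\ge\frac{d^2}{2+|d|}\ge3\kappa d^2.$$
For $d\ge0$ the first inequality follows from the exponential series. For $d=-y<0$ it is the inequality $e^{-y}\ge(2-y)/(2+y)$. Hence (4) gives
$$\mathbb E[(Z-1)d]=\mathbb E[Zd]=-\mathbb E[Z(e^d-1-d)]\le-3\kappa\,\mathbb E[Zd^2].$$
Multiply (6) by $(Z-1)/\theta$ and take expectations. Since $\kappa/\theta=9H^2/\alpha$,
$$\mathbb E[(Z-1)(\tilde r+\omega)]\le\alpha\,\mathbb EZ-\frac{9H^2}{\alpha}\mathbb E[Zd^2].\tag{7}$$

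**Step 2: the Lagrangian inequality.** Let $v=\widehat\phi(x)$. At $x$, the policy uses $a(x,v)$ and possibly $a(x,v-\eta)$. Inequality (2) for the second action is stated at index $v-\eta$. Changing that index to $v$ in $L$ and $W$ costs at most $(2+2H)\eta\le\alpha$. Therefore
$$e^{-v}\tilde c_\pi(x)+(1-e^{-v})\tilde r_\pi(x)+\big(P_\pi W(\cdot,v)\big)(x)-W(x,v)\ge2\alpha.\tag{8}$$

Let $G(y,v)=e^vW(y,v)$. For $v<v'$, regularity of $W$ gives
$$|G(y,v')-G(y,v)|\le2H(e^{v'}-e^v)+He^v(e^{-v}-e^{-v'})\le3H(e^{v'}-e^v).$$
By stationarity, $\mathbb E\,G(X,\widehat\phi(X))=\mathbb E\,G(X',\widehat\phi(X'))$. Multiplying (8) by $e^v$ and averaging over $\nu$ thus gives
$$\mathbb E[\tilde c+(Z-1)\tilde r]\ge2\alpha\,\mathbb EZ-3H\,\mathbb E[Z|e^d-1|]\ge2\alpha\,\mathbb EZ-6H\,\mathbb E[Z|d|].\tag{9}$$
The last step uses (4), in the form
$$\mathbb E[Z|e^d-1|]=2\mathbb E[Z(1-e^d)_+]\le2\mathbb E[Z|d|].$$

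**Step 3: conclusion.** Subtracting (7) from (9) gives
$$\mathbb E\tilde c\ \ge\ \mathbb E[(Z-1)\omega]+\frac1\alpha\mathbb E\big[Z(\alpha-3H|d|)^2\big]\ \ge\ (e^R-1)\,\mathbb E\omega\ \ge\ 0.$$
Since $\tilde c\le7$ and $e^R-1\ge7/\alpha$, we obtain $\mathbb E\omega\le\alpha$. Then (4) and (5) give $\mathbb E\tilde r\ge-2\alpha$.

We have shown that $\nu(c_\pi)\ge g_c-6\alpha$ and $\nu(r_\pi)\ge g_r-8\alpha$ for every stationary $\nu$. From any initial state, the gains are averages under the Cesàro limit of the state distribution, which is stationary. This proves Theorem 1. ∎

## Appendix B: Proof of the Lower Bound

### B.1 Hard family

For a power of two $k\ge2$, set
$$p=\frac2{k^2},\quad J=\log_2\frac1p,\quad\Gamma=20J,\quad\beta=\Gamma p,\quad\Delta=600J\epsilon,\quad N=\left\lceil\frac{65k^6J^2}\epsilon\right\rceil.$$
Take the largest such $k$ with
$$40Jk\Gamma\Delta\le H.\tag{10}$$
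For small enough $c_0$, this $k$ exists and satisfies
$$J\le3L,\qquad k=\Omega\!\left(\frac H{\epsilon L^3}\right),\qquad\beta\le1,\qquad(\Gamma+1)\Delta\le\frac14.$$

**States.** There is a start state $\mathsf o$, a toll $\mathsf t$, and relays $\mathsf y_1,\dots,\mathsf y_{J+1}$. Each level $j\in[J]$ has two ends $\mathsf e_j^\pm$ and $k$ positions. Position $i$ has two gates $\mathsf g_{j,i}^\pm$ and $2N$ cells $(j,i,m,z)$, where $m\in[N]$ and $z\in\{\pm1\}$. We write $\mathsf g^-_{j,0}:=\mathsf e_j^-$ and $\mathsf g^+_{j,k+1}:=\mathsf e_j^+$.

By (10), this uses at most $10kJN\le(H/\epsilon)^8$ states. The remaining states are padding. The initial state is $\mathsf o$.

**Transitions.** Every row has the form
$$P(\cdot\mid x,a)=p\,\delta_{\mathsf o}+(1-p)\,Q(\cdot\mid x,a).$$
We call the first branch a *restart*. It makes every policy unichain.

There are four *ordinary* actions $(a,\iota)\in\{\pm1\}\times\{0,1\}$, and $\iota$ does not affect transitions. Given a sign $\chi$ and a key $\sigma\in\{\pm1\}^N$, the table defines the base kernel $Q$ and two auxiliary signals $f,u$ for ordinary actions.

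| State | Move under $Q$ | $f$ | $u$ |
|---|---|---|---|
| $\mathsf o$ | to $\mathsf t$ w.p. $\beta\mathbf 1\{a=\chi\}$, else stay | $0$ | $0$ |
| $\mathsf t$ | to $\mathsf y_1$ | $-2\Delta$ | $0$ |
| $\mathsf y_j$, $j\le J$ | to a uniform end of level $j$ w.p. $\beta$, else stay | $0$ | $0$ |
| $\mathsf y_{J+1}$ | stay | $0$ | $0$ |
| $\mathsf e_j^-$ | to $\mathsf g^+_{j,1}$ w.p. $1/(k\Gamma)$, else stay | $p2^j\Delta$ | $-\Delta$ |
| $\mathsf e_j^+$ | to $\mathsf g^-_{j,k}$ w.p. $1/(k\Gamma)$, else stay | $p2^j\Delta$ | $\Delta$ |
| gate $\mathsf g^z_{j,i}$ | to $\mathsf y_{j+1}$ w.p. $\beta$, else to $(j,i,m,z\sigma_m)$ with $m$ uniform | $-\beta2^j\Delta$ | $0$ |
| cell $(j,i,m,z)$ | to $\mathsf g^a_{j,i+a}$ | $0$ | $0$ |
| padding | to $\mathsf o$ | $0$ | $0$ |

The other $A-4$ actions have $\iota=0$ and are defined as follows.

- At $\mathsf o$, the relays and the ends, they are *idle*: $Q$ is a self-loop, $f=-\Delta$ and $u=0$.
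- At gates, they act as ordinary actions, except that the last coordinate of the cell is an independent fair sign.
- Elsewhere, they copy the action $(+1,0)$.

A step that is not idle is called *active*.

For $j\in[J]$ and $\xi\in\{\pm1\}$, the *variant* $(j,\xi)$ makes three changes to the ordinary rows of $Q$:

1. When $\mathsf y_j$ exits, it always moves to $\mathsf e_j^\xi$.
2. The end $\mathsf e_j^{-\xi}$ moves to $\mathsf y_{j+1}$ with probability $\beta$, and otherwise behaves as before.
3. The relay $\mathsf y_{j+1}$ always stays.

A *type* $\tau$ is either a base type $(\chi,0)$ or a variant $(\chi,j,\xi)$. There are $4J+2\le6J$ types. The hard family consists of the models $M_{\tau,\sigma}$, with
$$r=\tfrac12+f-u-\tfrac\iota4,\qquad c=\tfrac12+u+\tfrac\iota8,\qquad b=\tfrac12.$$
These signals lie in $[0,1]$, because $|f|+|u|\le(\Gamma+1)\Delta\le\frac14$. They do not depend on $\tau$ or $\sigma$.

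For the analysis, let $\overline M_\tau$ be the *blind* model, in which every gate action uses an independent fair sign in place of $z\sigma_m$.

An *episode* runs the $Q$-chain from $\mathsf o$ for $T$ steps, where $T\ge1$ is an independent geometric variable of mean $1/p$. For any stationary policy and any signal $q$,
$$\rho_q=p\,\mathbb E\sum_{t<T}q(X_t,A_t)=\mathbb E\,q(X_{T-1},A_{T-1}).\tag{11}$$
An episode visits the levels in increasing order and enters each at most once.

### B.2 The optimal policy and its span

**Lemma 10.** *In every $M_{\tau,\sigma}$ and $\overline M_\tau$, every stationary policy has $-3\Delta\le\rho_f\le0$ and $|\rho_u|\le\Delta$. For a base type, its stationary state–action distribution $\nu$ also satisfies*
$$-\rho_f\ge2\Delta\,\nu(\mathsf y_{J+1})+\Delta\,\nu(\mathrm{idle}).\tag{12}$$

*Proof.* Define $\Phi=2^j\Delta$ on level $j$ and on the relay $\mathsf y_j$, except that $\Phi=0$ on any relay that always stays. Put $\Phi=0$ on all other states. Then $P\Phi=(1-p)Q\Phi$. We check that $f+P\Phi\le\Phi$ for every action.

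- At an end, $f+P\Phi\le p2^j\Delta+(1-p)2^j\Delta=\Phi$.
- At a gate, $f+P\Phi\le-\beta2^j\Delta+(1+\beta)2^j\Delta=\Phi$.
- At the toll, $f+P\Phi\le-2\Delta+2\Delta=\Phi$.
- In all other cases, $f\le0$ and $Q\Phi\le\Phi$.

Hence $\rho_f=\nu(f+P\Phi-\Phi)\le0$.

The inequality has slack at least $\Delta$ on idle steps, and at least $2\beta2^J\Delta$ at the gates of level $J$. For a base type, flow balance gives
$$p\,\nu(\mathsf y_{J+1})\le\beta\,\nu(\text{gates of level }J).$$
Since $p2^J=1$, (12) follows.

An episode visits the toll at most once, and it visits the gates of each level at most $1/\beta$ times in expectation. Thus (11) gives
$$-\rho_f\le p\Delta\Big(2+\sum_{j=1}^J2^j\Big)+\Delta=3\Delta.$$
The bound on $\rho_u$ is immediate. ∎

**Lemma 11.** *Every $M_{\tau,\sigma}$ has $\rho^*=1/2$ and contains policies $\pi^*,\pi_c$ as in Theorem 5.*

*Proof.* Let $\pi^*$ use ordinary actions with $\iota=0$. It plays $a=-\chi$ at $\mathsf o$, and $a=z\sigma_m$ at the cell $(j,i,m,z)$. It never leaves $\mathsf o$, so both its gains equal $1/2$. Since $r+c\le1+f$, Lemma 10 shows that every feasible mixture has reward at most $1/2$. Hence $\pi^*$ is optimal.

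Let $\pi_c$ be the same policy with $\iota=1$. It has the same biases, and its constraint gain is $b+1/8$.

For $q\in\{f,u\}$, let $V_q(x)$ be the expected sum of $q$ under $\pi^*$ from $x$ until the first restart. Then $q+P_{\pi^*}V_q=V_q+pV_q(\mathsf o)$, so $V_q$ is the bias up to an additive constant.

Consider level $j$ with all exits and restarts suppressed. From a gate $\mathsf g^z_{j,i}$, the policy continues in direction $z$. It therefore runs laps from $\mathsf e_j^-$ to $\mathsf e_j^+$ and back. A lap visits $2k$ gates and spends an expected $k\Gamma$ steps at each end. Since $\beta=\Gamma p$, the expected sum of $q$ over a lap is zero. The expected sum of $|q|$ is at most $4k\Gamma\Delta$.

Let $h(x)$ be the expected sum of $q$ from $x$ until hitting $\mathsf e_j^-$. Because laps have mean zero, $h$ solves the zero-gain Poisson equation of this chain, and $|h|\le4k\Gamma\Delta$.

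A true sojourn in the level is this chain stopped at a randomized stopping time of finite mean. By optional stopping, it contributes at most $8k\Gamma\Delta$ in absolute value to $V_q$. There are at most $J$ sojourns and one toll before a restart, so $|V_q|\le10Jk\Gamma\Delta$.

Up to constants, the reward bias is $V_f-V_u$ and the constraint bias is $V_u$. By (10), both have span at most $40Jk\Gamma\Delta\le H$. ∎

### B.3 No policy is good in all blind models

Fix a stationary policy and a level $j$ of a blind base model. Let $\lambda^\xi$ be the probability, starting from $\mathsf e_j^{-\xi}$, of reaching $\mathsf e_j^\xi$ before leaving the level or restarting.

**Lemma 12 (Round trips).** *We have $\lambda^+\lambda^-\le1/2$.*

*Proof.* Regard the ends as positions $0$ and $k+1$. In a blind model, the two gates of a position have identical rows. The future after arriving at a position therefore does not depend on the direction of arrival.

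For $0\le i\le k$, let $\lambda_i^+$ be the probability of reaching $i+1$ from $i$ before leaving the level or restarting. Let $\lambda_i^-$ be the corresponding probability of reaching $i$ from $i+1$. Then $\lambda^\pm=\prod_i\lambda_i^\pm$.

Suppose $\lambda^+\lambda^->1/2$. Then $\sum_i(1-\lambda_i^+\lambda_i^-)<\log2$. Starting from position $0$, the expected number of moves from $i$ to $i+1$ is
$$\frac{\lambda_0^+\cdots\lambda_i^+}{1-\lambda_i^+\lambda_i^-}\ge\frac1{2(1-\lambda_i^+\lambda_i^-)}.$$
By the Cauchy–Schwarz inequality, the sum over $i$ is at least $(k+1)^2/(2\log2)>k^2/2$. This exceeds the expected time $1/p$ until a restart, a contradiction. ∎

Define the *loss* of a mixture in a model of type $\tau$ to be $\xi\rho_u-\rho_f$, where $\xi=0$ for base types. By Lemma 10, it lies in $[-\Delta,4\Delta]$. Let $\mathcal L_\tau(\mu)$ denote the loss in $\overline M_\tau$.

**Lemma 13.** *Every mixture $\mu$ satisfies $\sum_\tau\mathcal L_\tau(\mu)\ge\Delta/7$.*

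*Proof.* By linearity, it suffices to treat one stationary policy. Fix $\chi$, and define the following quantities in $\overline M_{(\chi,0)}$.

- $\nu$ is the stationary state–action distribution.
- $w_j$ is the probability that an episode enters level $j$.
- $G_j^\xi$ is the expected number of active steps at $\mathsf e_j^\xi$, starting there, before reaching the other end, leaving the level or restarting.

Both $w_j$ and $G_j^\xi$ are unchanged in the variant $(\chi,j,\xi)$.

**Variants.** In the variant $(\chi,j,\xi)$, level $j$ is entered at $\mathsf e_j^\xi$. Given entry, the expected number of active steps is at least $G_j^\xi$ at $\mathsf e_j^\xi$ and at most $1/\beta$ at $\mathsf e_j^{-\xi}$. Later levels are never reached. Earlier levels contribute the same amount to $\rho_u$ for both values of $\xi$, so they cancel in $\sum_\xi\xi\rho_u$. Since $\rho_f\le0$,
$$\sum_{\xi=\pm1}\mathcal L_{(\chi,j,\xi)}\ge p\Delta\,w_j\big(G_j^++G_j^--2/\beta\big).\tag{13}$$

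**Base model.** Let $E^\xi$ be the expected number of active steps at the two ends during a sojourn in level $j$ that starts at $\mathsf e_j^\xi$. Then $E^\xi=G_j^\xi+\lambda^{-\xi}E^{-\xi}$. By Lemma 12,
$$E^\xi=\frac{G_j^\xi+\lambda^{-\xi}G_j^{-\xi}}{1-\lambda^+\lambda^-}\le2(G_j^++G_j^-).$$
Writing $\nu(\mathrm{ends})$ for the mass of active steps at ends, we obtain
$$\nu(\mathrm{ends})\le2p\sum_jw_j(G_j^++G_j^-).$$

Let $\Sigma_\chi$ be the sum of $\mathcal L_\tau$ over the types with sign $\chi$. Combine (12) and (13), and use $2Jp/\beta=1/10$. This gives
$$\Sigma_\chi\ge\frac\Delta2\big[\nu(\mathsf y_{J+1})+\nu(\mathrm{idle})+\nu(\mathrm{ends})\big]-\frac\Delta{10}.\tag{14}$$
In particular, $\Sigma_\chi\ge-\Delta/10$ for both signs.

Now choose $\chi$ so that, at $\mathsf o$, the policy plays ordinary actions with $a=\chi$ at least as often as those with $a=-\chi$. The expected number of active steps in an episode is then at most

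- $2/\beta$ at $\mathsf o$,
- $1$ at the toll, and
- for each $j\le J$, $1/\beta$ at each of the following: the relay $\mathsf y_j$, the gates of level $j$, and the cells of level $j$.

These steps have total $\nu$-mass at most $(3J+3)/\Gamma\le0.3$. The bracket in (14) is therefore at least $0.7$, and $\Sigma_\chi\ge\Delta/4$. The sum over both signs is at least $\Delta/4-\Delta/10\ge\Delta/7$. ∎

### B.4 Testing reduction

Consider a learner as in Theorem 5. For small enough $c_0$, its failure probability $\delta$ is at most $1/(600J)$. We show that $n=\Omega(k^2/J^2)$. We may assume $n\le k^2$.

**Step 1: success implies small loss.** The signals satisfy
$$f-u\ge r-\tfrac12,\qquad f+u=(r-\tfrac12)+2(c-\tfrac12).$$
A relaxed $\epsilon$-optimal output thus has $\rho_f\pm\rho_u\ge-3\epsilon$, so its loss is at most $3\epsilon$. In every $M_{\tau,\sigma}$, the learner's expected loss is therefore at most $3\epsilon+4\Delta\delta$.

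**Step 2: the key is hidden.** Fix $\tau$ and draw $\sigma$ uniformly. Run the learner, draw a stationary policy from its output, and run one episode. By (11), the expected loss is the expectation of $\xi u-f$ at the last step.

The key is used only in ordinary transitions out of gates. There are at most $8kJn+T$ of these in the data and the episode together. Each draws a uniform index $m$ and reveals $z\sigma_m$. If $m$ has not been used in an earlier such draw, this sign is fair and independent of the past.

The experiment can therefore be coupled with the same experiment in $\overline M_\tau$ until an index repeats. A repeat has probability at most
$$\frac{\mathbb E(8kJn+T)^2}{2N}\le\frac{64k^6J^2+2/p^2}{N}\le\epsilon.$$
Since $|\xi u-f|\le1/4$, it follows that
$$\mathbb E_{\overline M_\tau}\mathcal L_\tau(\widehat\mu)\le4\epsilon+4\Delta\delta.$$

**Step 3: the type is hidden.** Let $\tau_0=(+1,0)$. The models $\overline M_\tau$ and $\overline M_{\tau_0}$ differ only in the ordinary rows of at most four states, namely $\mathsf o$, $\mathsf y_j$, $\mathsf y_{j+1}$ and $\mathsf e_j^{-\xi}$. Each such row differs by at most $\beta$ in total variation, so the laws of the data differ by at most $16n\beta$. Since $\mathcal L_\tau$ has range at most $5\Delta$,
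$$\mathbb E_{\overline M_{\tau_0}}\mathcal L_\tau(\widehat\mu)\le4\epsilon+4\Delta\delta+80\Delta n\beta.$$

**Step 4: summation.** Sum over the at most $6J$ types and apply Lemma 13:
$$\frac\Delta7\le24J\epsilon+24J\Delta\delta+480J\Delta n\beta\le\frac{2\Delta}{25}+480J\Delta n\beta.$$
Since $\beta=40J/k^2$, this gives
$$n=\Omega\!\left(\frac{k^2}{J^2}\right)=\Omega\!\left(\frac{H^2}{\epsilon^2L^8}\right).$$
Multiplying by $SA$ proves Theorem 5. ∎
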